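\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\child}{child}
\newcommand{\real}{\mathbb{R}}
\newcommand{\class}{\mathcal{C}}

\begin{document}

\title{A Short Construction of Learnable Trees of $\ell_0$-Minimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Welper showed that, under rank conditions on a linear system, a prescribed sparse solution lies in the root class of a learnable curriculum tree. The proof requires restricted isometry estimates for preconditioned products of the system matrix with partially random matrices.

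  In this paper, we replace these estimates by a choice of linearly independent columns and a limit. The system matrix then drops out, and all that remains is the textbook null space property of an i.i.d.\ matrix. The argument also gives a stronger theorem, with rank in place of stable rank and no condition number.
\end{abstract}

\section{Introduction}

We study curricula for the sparse solution of linear systems: Given $A \in \real^{m \times n}$ and $b \in \real^m$, the task is
\[
  \min_{x \in \real^n} \|x\|_0 \quad \text{subject to} \quad Ax = b.
\]
This is $NP$-hard \cite{Natarajan}, but prior knowledge can make it tractable. Suppose we know a matrix $X$ such that the solution is $x = Xz$ with $k$-sparse $z$. Then minimizing $\|z\|_1$ subject to $AXz = b$ finds it \cite{FR}, provided that $M = AX$ has the \emph{null space property (NSP) of order $k$}:
\begin{equation} \label{eq:nsp}
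  \|v_T\|_1 < \|v_{\bar T}\|_1 \quad \text{whenever } 0 \ne v \in \ker M \text{ and } |T| \le k.
\end{equation}

In Welper's model \cite{W23}, a student acquires $X$ by working through a tree of problem classes, from the leaves to the root. A short induction on top of \cite{W21} shows that she succeeds if the tree is \emph{learnable} \cite[Proposition 3.5]{W23}. The main theorem, whose proof takes up most of the appendices of that paper, is that such trees exist and can be made to contain a prescribed $x$ \cite[Proposition 4.2]{W23}. We give a simpler proof of this theorem. Section \ref{sec:trees} recalls the definitions, Section \ref{sec:construction} contains the result and the idea, and Appendix \ref{app:proofs} contains the proof.

\paragraph{Restricted Isometries of Products}

The difficulty is to obtain the NSP for $A[X_j, X_{j'}]$, for every pair of siblings $j, j'$, when $A$ is nearly arbitrary and some columns of $X_j$ and $X_{j'}$ are prescribed. The only earlier proof that we know is the one in \cite{W23}, which builds on the approach of Kasiviswanathan and Rudelson \cite{KR}. It preconditions $A$, tracks the effect on stable ranks, computes second moments of a block random model, proves an affine variant of a Hanson--Wright type bound, and deduces a restricted isometry property (RIP) for the preconditioned product. This takes fourteen auxiliary statements \cite[A.5--A.14, B.1--B.4]{W23}.

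We keep the tree layout and the random model of \cite{W23}, but weight the random rows differently. As a result, $A$ enters only through linear independence, and no concentration estimate involves $A$ or $x$. Of the probabilistic argument, only the classical case of a plain i.i.d.\ matrix \cite{BDDW,FR} is left. Its short proof is included in Appendix \ref{app:supplements}.

\paragraph{Kernels and Perturbations}

Our tools are well known. The NSP depends only on the kernel, a fact that is examined in \cite{CCW} and serves in \cite{W23} to remove the preconditioner. It also survives small perturbations, see e.g.\ \cite{ACP}. Ordering terms by powers of a small parameter is familiar from symbolic perturbation \cite{EM}. The contribution here is to combine these facts so that the kernels of all siblings decouple at once.

\subsection{Notations}

We write $[n] = \{1, \dots, n\}$, $\bar T$ for the complement of $T$ and $M_{\cdot J}$ for the columns of $M$ with indices in $J$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\widehat M$ is the matrix $M$ with each column scaled to norm one. A vector is $s$-sparse if it has at most $s$ non-zero entries.

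\emph{Random entries} are independent copies of a fixed subgaussian variable with mean zero, variance one and a Lebesgue density, e.g.\ a standard Gaussian. Positive constants, denoted by $c$ or implied by $\lesssim$ and $\gtrsim$, depend only on its subgaussian norm and on $c_1, c_2, c_3$ below.

\section{Learnable Trees}
\label{sec:trees}

Fix integers $1 \le t \le p$. Each node $i$ of a rooted tree carries a matrix $X_i \in \real^{n \times p}$ and the problem class
\[
  \class_i := \{X_i z : \, z \text{ is } t\text{-sparse}\}.
\]
Placing the matrices of the children of $i$ side by side gives $X_{\child(i)}$. At node $i$, the student sees the right hand sides $AX_i z$ for the columns $z$ of a sample matrix $Z \in \real^{p \times Q}$. The model has two assumptions on this training.

\begin{enumerate}[label=(A\arabic*)]
  \item The entries of $Z$ are i.i.d.\ products of a Bernoulli variable of mean $\bar t/2p$ and an independent restricted subgaussian variable in the sense of \cite[Definition 2.2]{W23}. We only need that a uniform random sign is admissible. For given constants $c_1, c_2, c_3 > 0$,
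  \[
    c_1 \log Q \le \bar t \le t, \qquad Q > c_2\, p^2 \log^2 p, \qquad 2 \le \bar t \le c_3 \sqrt p.
  \]
  \item The solver returns $X_i z$ on input $(A, AX_i z)$, for each $\sqrt2 t$-sparse column $z$ of $Z$.
\end{enumerate}

Training determines the columns of $X_i$ only up to order and scalar factors, so the student passes them through a column scaling routine \textsc{Scale}.

\begin{definition}[{\cite[Definition 3.4]{W23}}] \label{def:learnable}
  The tree is \emph{learnable} if the following hold.
  \begin{enumerate}[label=(L\arabic*)]
    \item The columns of $X_i$ are $s_i$-sparse. At inner nodes, $s_i \bar t \le s_j t$ for all children $j$, and $X_i = X_{\child(i)} W_i$ for some $W_i$ with $t/\bar t$-sparse columns.
    \item The number of children per node is bounded by $\gamma$.
    \item All $X_i$ have full column rank.
    \item At inner nodes, $A\,\textnormal{\textsc{Scale}}(X_{\child(i)})$ has the NSP of order $\sqrt2 t$.
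    \item \textnormal{\textsc{Scale}} is implemented at every node.
    \item A solver \textnormal{\textsc{SolveL}} with (A2) is available at the leaves.
    \item The samples obey (A1) at every node.
  \end{enumerate}
\end{definition}

\section{A Tree Construction}
\label{sec:construction}

\subsection{Tree Result}

Let $A \in \real^{m \times n}$ and $x \in \real^n$. Partition $\supp(x)$ into patches $J_1, \dots, J_q$, where $q = 2^L$ and $L \ge 1$. The piece $x^l \in \real^n$ agrees with $x$ on $J_l$ and vanishes elsewhere. Set
\[
  S := [x^1, \dots, x^q], \qquad r := \min_{l \in [q]} \rank A_{\cdot J_l}.
\]

\newcommand{\MainTheorem}{
  Let $p \le n$ and assume that
  \begin{enumerate}
    \item the columns of $AS$ are linearly independent,
    \item \textnormal{\textsc{SolveL}} obeys (A2) at the leaves,
    \item $1 + \log p \lesssim t \lesssim \sqrt p$,
    \item $r \gtrsim L + t \log(ep/t)$.
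  \end{enumerate}
  Then there is a random binary tree of classes $\class_i$, of depth $L$, that is learnable with probability at least $1 - 2e^{-cr}$ and has the following properties.
  \begin{enumerate}[label=(\alph*)]
    \item The vector $x$ belongs to the root class.
    \item $t/\bar t = 2$.
    \item Each $X_i$ has $p$ columns. The first is the part of $x$ on the patches below $i$. The non-zero entries of the others are independent, centered random variables, with dependence only between classes.
  \end{enumerate}
  For \textnormal{\textsc{Scale}} one can take column normalization. On the same event, the unscaled products $AX_{\child(i)}$ have the NSP of order $\sqrt2 t$ as well.
}

\begin{theorem} \label{th:main}
  \MainTheorem
\end{theorem}

This contains \cite[Proposition 4.2]{W23}. That result has Assumptions 1 and 2, takes \textsc{Scale} as given, and strengthens Assumption 3 by $t \gtrsim \log p^2 + \log^3 p$. In place of Assumption 4, it requires
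\[
  \sigma := \frac{1}{\kappa(AS)} \min_{l \in [q]} \frac{\|A_{\cdot J_l}\|_F^2}{\|A_{\cdot J_l}\|^2}
  \gtrsim tL + t \log \frac{Cp}{t},
\]
where $\kappa$ is the condition number and $C$ is a generic constant, larger than $e$ in the proof there. It concludes learnability and (a)--(c) with probability $1 - 2e^{-c\sigma}$. Since $\kappa \ge 1$ and $\|M\|_F^2 \le \rank(M) \|M\|^2$, we have $r \ge \sigma$. Hence our assumptions are weaker and our probability bound is at least as good.

\begin{remark}
  The inequality $p \le n$ is not listed in \cite[Proposition 4.2]{W23}, but is implicit there: for $p > n$, no $n \times p$ matrix satisfies (L3).
\end{remark}

\subsection{Construction Idea}

A leaf matrix consists of a piece $x^l$ followed by random columns, and a parent is the sum of its children. In each patch, we single out a set $B_l$ of \emph{pivot rows}, and call the random block in these rows $R_l$. We weight the blocks by powers of a small $\epsilon$, so that every node is dominated by its first leaf. For $q = 4$, the random pivot rows of the root and its two children are
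\[
  \begin{bmatrix} R_1 \\ \epsilon^2 R_2 \\ \epsilon R_3 \\ \epsilon^2 R_4 \end{bmatrix}
  =
  \begin{bmatrix} R_1 \\ \epsilon^2 R_2 \\ 0 \\ 0 \end{bmatrix}
  +
  \begin{bmatrix} 0 \\ 0 \\ \epsilon R_3 \\ \epsilon^2 R_4 \end{bmatrix}.
\]
Normalize the columns of the two children and let $\epsilon \to 0$. Only the blocks $\widehat R_1$, $\widehat R_3$ and the two parts of $x$ survive. We choose the pivots so that $A$ is injective on the space spanned by these two parts and the coordinate vectors of $B_1 \cup B_3$. Then $A$ does not affect the kernel, which is the direct sum of $\ker \widehat R_1$ and $\ker \widehat R_3$. So the NSP holds in the limit, and therefore for small $\epsilon > 0$.

If all patches have at least $p$ elements, the leaves have the form $[x^l, DR]$ on $J_l$, with diagonal $D$ and i.i.d.\ $R$, exactly as in \cite[Appendices A.5, A.6]{W23}. Only the choice of $D$ differs. On a smaller patch, $p$ columns cannot be independent, so we allow each column one extra entry outside the patch.

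\section{Conclusion}

Learnable trees with a prescribed solution can be obtained from linear algebra and the NSP of i.i.d.\ matrices. The reason is that learnability constrains only the kernels of the products $AX_{\child(i)}$, so their singular values need not be controlled. We do not estimate how small $\epsilon$ must be, and we do not recover the intermediate RIP bound \cite[Corollary A.13]{W23} for weights that are constant on patches. Neither is part of the theorem, but both would matter for an extension to noisy data.

\appendix

\begin{thebibliography}{10}

\bibitem{ACP}
A.~Aldroubi, X.~Chen, and A.~M. Powell.
Perturbations of measurement matrices and dictionaries in compressed sensing.
\emph{Appl. Comput. Harmon. Anal.}, 33(2):282--291, 2012.

\bibitem{BDDW}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin.
A simple proof of the restricted isometry property for random matrices.
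\emph{Constr. Approx.}, 28(3):253--263, 2008.

\bibitem{CCW}
J.~Cahill, X.~Chen, and R.~Wang.
The gap between the null space property and the restricted isometry property.
\emph{Linear Algebra Appl.}, 501, 2016. arXiv:1506.03040.

\bibitem{EM}
H.~Edelsbrunner and E.~P. M\"ucke.
Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms.
\emph{ACM Trans. Graph.}, 9(1):66--104, 1990.

\bibitem{FR}
S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem{KR}
S.~P. Kasiviswanathan and M.~Rudelson.
Restricted isometry property under high correlations.
arXiv:1904.05510, 2019.

\bibitem{Natarajan}
B.~K. Natarajan.
Sparse approximate solutions to linear systems.
\emph{SIAM J. Comput.}, 24(2):227--234, 1995.

\bibitem{V}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
arXiv:1011.3027, 2010.

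\bibitem{W21}
G.~Welper.
Non-convex compressed sensing with training data.
arXiv:2101.08310, 2021.

\bibitem{W23}
G.~Welper.
Learning trees of $\ell_0$-minimization problems.
arXiv:2302.02548, 2023.

\end{thebibliography}

\section{Details and Proofs}
\label{app:proofs}

\subsection{Null Space Property}

We use two standard lemmas.

\begin{lemma} \label{lemma:nsp}
  Fix an order $k$.
  \begin{enumerate}[label=(\roman*)]
    \item A block diagonal matrix has the NSP if all its blocks do.
    \item The matrices of a given size with the NSP form an open set.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (i), add the inequalities \eqref{eq:nsp} over the non-zero blocks of a kernel vector. For (ii), the NSP says that $Mv \ne 0$ on the compact set of all $v$ with $\|v\|_1 = 1$ and $\max_{|T| \le k} \|v_T\|_1 \ge 1/2$.
\end{proof}

\newcommand{\LemmaIID}{
  Let $R \in \real^{d \times (p-1)}$ have random entries, with $d \gtrsim t \log(ep/t)$. With probability at least $1 - e^{-cd}$, no column of $R$ vanishes and both $R$ and $\widehat R$ have the NSP of order $2t$.
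}

\begin{lemma} \label{lemma:iid}
  \LemmaIID
\end{lemma}

The usual proof is recalled in Appendix \ref{app:supplements}.

\subsection{Construction of \texorpdfstring{$X_i$}{Xi}}

Take the complete binary tree with leaves $1, \dots, q$ from left to right and root at depth $0$. Identify each node $i$ with the set of leaves below it, call $\min i$ its \emph{first leaf}, and put $x^i := \sum_{l \in i} x^l$. By Assumption 4 we have $r \ge 4L$, so that $d := \lfloor r/4 \rfloor$ satisfies $d \ge r/8$ and $2d + 2L \le r$.

\begin{lemma} \label{lemma:pivots}
  There are sets $B_l \subset J_l$ of size $d$ such that, for all siblings $j, j'$ with first leaves $l < l'$, the matrix
  \begin{equation} \label{eq:V}
    V := [Ax^j, \; A_{\cdot B_l}, \; Ax^{j'}, \; A_{\cdot B_{l'}}]
  \end{equation}
  has full column rank.
\end{lemma}

\begin{proof}
  Let $U_l$ be the span of the $2L$ vectors $Ax^j$ for which the parent of $j$ contains $l$. Every $l > 1$ is the first leaf of exactly one right child. Let $l^- < l$ be the first leaf of that child's sibling. For $l = 1, \dots, q$ in turn, choose $B_l \subset J_l$ so that the $d$ columns of $A_{\cdot B_l}$ are linearly independent modulo
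  \[
    U_l + \range A_{\cdot B_{l^-}},
  \]
  omitting the second summand for $l = 1$. This is possible because this space has dimension at most $2L + d \le \rank A_{\cdot J_l} - d$.

  In \eqref{eq:V}, we have $(l')^- = l$ and $Ax^j, Ax^{j'} \in U_l \cap U_{l'}$. Consider a vanishing combination of the columns of $V$. The coefficients of $A_{\cdot B_{l'}}$ are zero by the choice of $B_{l'}$, and then those of $A_{\cdot B_l}$ are zero by the choice of $B_l$. The last two are zero because $Ax^j$ and $Ax^{j'}$ are sums of disjoint sets of the independent columns of $AS$.
\end{proof}

Fix these sets. Let $h_l$ be the least depth of a node with first leaf $l$. For $\epsilon > 0$, and with $I$ the $n \times n$ identity, define
\begin{equation} \label{eq:X}
  X_l := \big[\, x^l, \;\; \epsilon^{h_l} I_{\cdot B_l} R_l + \epsilon^{L+1} N_l \,\big],
  \qquad
  X_i := \sum_{l \in i} X_l.
\end{equation}
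Here $R_l \in \real^{d \times (p-1)}$ has random entries. The matrix $N_l \in \real^{n \times (p-1)}$, which is needed only for (L3), has random entries in the rows $J_l \setminus B_l$. If $|J_l| < p$, it has $p - |J_l|$ \emph{extra} random entries outside the rows $J_l$, no two in the same row or column; there is room for them because $p \le n$. Its remaining entries are zero.

\subsection{Model Tree: Theorem \ref{th:main}}

\begin{theorem}[Theorem \ref{th:main} restated]
  \MainTheorem
\end{theorem}

\begin{proof}
We use the matrices \eqref{eq:X}, with $\bar t := t/2$ and $\textsc{Scale}(M) := \widehat M$, the normalization from \cite{W21}. Throughout, the NSP has order $2t$, which implies order $\sqrt2 t$.

\begin{enumerate}
  \item \emph{Null space property (L4).} Let $\mathcal E$ be the event that all $R_l$ satisfy the conclusion of Lemma \ref{lemma:iid}. By Assumption 4 and $d \ge r/8$, it fails with probability at most $2^L e^{-c'd} \le e^{-cr}$, where $c'$ is the constant of the lemma. Fix an outcome in $\mathcal E$ and let $\epsilon \to 0$.

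  If a node $j$ has depth $h$ and first leaf $l$, then $h_l \le h$, whereas $h_k > h$ for every other leaf $k \in j$. Thus
  \begin{equation} \label{eq:leading}
    X_j = \big[\, x^j, \;\; \epsilon^{h_l} \big( I_{\cdot B_l} R_l \big) + O(\epsilon^{h+1}) \,\big].
  \end{equation}
  For the children $j, j'$ of an inner node $i$, with first leaves $l < l'$, this gives
  \[
    A \widehat X_{\child(i)} \longrightarrow
    V \diag\big( \|x^j\|^{-1}, \, \widehat R_l, \, \|x^{j'}\|^{-1}, \, \widehat R_{l'} \big).
  \]
  Since $V$ is injective, the limit has the kernel of the block diagonal factor, and so has the NSP by Lemma \ref{lemma:nsp}(i). By Lemma \ref{lemma:nsp}(ii), $A \widehat X_{\child(i)}$ has the NSP for all small $\epsilon$.

  For the unscaled product, let $V^+$ be a left inverse of $V$. By \eqref{eq:leading},
  \[
    \diag\big(1, \epsilon^{-h_l} I_d, 1, \epsilon^{-h_{l'}} I_d\big) \, V^+ A X_{\child(i)}
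    \longrightarrow \diag(1, R_l, 1, R_{l'}).
  \]
  Again the left hand side has the NSP for small $\epsilon$. Its kernel contains that of $AX_{\child(i)}$, which therefore has the NSP too.

  It remains to choose $\epsilon$ independently of the outcome. Let $\mathcal E_\nu$ be the event that, for $\epsilon = 1/\nu$, both products have the NSP at all inner nodes. We have shown $\mathcal E \subset \liminf_\nu \mathcal E_\nu$. By Fatou's lemma, some $\nu$ has $\Pr[\mathcal E_\nu] \ge 1 - 2e^{-cr}$, and we fix $\epsilon = 1/\nu$.

  \item \emph{Full column rank (L3).} Fix a node $i$, a leaf $l \in i$ and a row $a \in J_l$. Mark all extra entries of $X_l$. At most $|J_l| - 1$ of its random columns are left without a mark. Mark one entry in each of them, using distinct rows of $J_l \setminus \{a\}$. The $p \times p$ minor of $X_i$ on row $a$ and the marked rows is a polynomial in the random entries. If the marked variables are one and all others zero, the submatrix is triangular after reordering rows, with $x_a \ne 0$ and powers of $\epsilon$ on the diagonal. Hence the polynomial is non-zero, and since the entries have densities, it vanishes with probability zero.

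  \item \emph{Remaining properties.} Each parent is the sum of its two children, so $W_i = [I_p, I_p]^T$ has $2$-sparse columns. The columns of $X_i$ are $s_i$-sparse for $s_i := |i| (1 + \max_l |J_l|)$, and $s_i = 2 s_j$ for the children $j$. This gives (L1), and (L2) with $\gamma = 2$. Our choice of \textsc{Scale} gives (L5), and (L6) is Assumption 2. For (L7), take $Q := \lfloor c_2 p^2 \log^2 p \rfloor + 1$ samples with random signs. Then $\log Q \lesssim 1 + \log p$, so the inequalities in (A1) follow from Assumption 3.

  Finally, $x$ is the first column of the root matrix, which proves (a). Property (b) holds by definition, and (c) holds because distinct entries of $X_i$ involve disjoint sets of random variables. \qedhere
\end{enumerate}
\end{proof}

\section{Technical Supplements}
\label{app:supplements}

The argument in this section is not new. It follows \cite{BDDW} and \cite[Theorems 6.9 and 9.2]{FR}, and relies on two basic facts.

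\begin{itemize}
  \item \emph{Bernstein's inequality} \cite[Lemmas 5.9, 5.14 and Corollary 5.17]{V}: If $R$ has $d$ rows of random entries and $u$ is a fixed unit vector, then $\big| \|Ru\|^2/d - 1 \big| \le 1/8$ with probability at least $1 - 2e^{-c_0 d}$, for a constant $c_0 > 0$.
  \item \emph{Nets} \cite[Lemmas 5.2 and 5.4]{V}: There is a set of at most $9^k$ unit vectors $u \in \real^k$ such that $\|G\| \le 2 \max_u |u^T G u|$ for every symmetric $k \times k$ matrix $G$.
\end{itemize}

\begin{lemma}[Lemma \ref{lemma:iid} restated]
  \LemmaIID
\end{lemma}

\begin{proof}
  Put $G := R^T R/d - I$. There are at most $(ep/t)^{4t}$ sets $T \subset [p-1]$ of size $\min(4t, p-1)$. By the two facts and a union bound, outside an event of probability $2(9ep/t)^{4t} e^{-c_0 d} \le e^{-cd}$, we have $\|G_{TT}\| \le 1/4$ for all $|T| \le 4t$.

  Let $0 \ne v \in \ker R$. Write $v = v^0 + v^1 + \cdots$, where $v^0$ keeps the $2t$ entries of largest modulus, $v^1$ the next $2t$, and so on. Then $\|v^a\| \le \|v^{a-1}\|_1 / \sqrt{2t}$ for $a \ge 1$. Since $v = -Gv$,
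  \[
    \|v^0\|^2 = - \sum_{a \ge 0} \langle v^0, G v^a \rangle
    \le \frac14 \|v^0\| \left( \|v^0\| + \frac{\|v\|_1}{\sqrt{2t}} \right).
  \]
  Therefore $\|v^0\|_1 \le \sqrt{2t}\, \|v^0\| \le \|v\|_1/3$, that is, $\|v_T\|_1 \le \frac12 \|v_{\bar T}\|_1$ for all $|T| \le 2t$. This proves the NSP for $R$.

  The squared column norms of $R$ lie in $[3d/4, 5d/4]$. The kernel of $\widehat R$ arises from that of $R$ by multiplying each coordinate by its column norm. This replaces the factor $\frac12$ by at most $\frac12 \sqrt{5/3} < 1$, which proves the NSP for $\widehat R$.
\end{proof}

\end{document}
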